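\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\CSK}{C_{\mathrm{SK}}}
\newcommand{\RCO}{R_{\mathrm{CO}}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\mS}{\mathcal{S}}

\begin{document}
\title{A Short Proof of When the Partition Bound for Multiterminal Secret Key Capacity Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that \(m\) terminals observe the components of a finite-alphabet
discrete memoryless multiple source, and that a set \(A\) of at least two
of them must agree on a secret key by public discussion, assisted by the
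others. Pathegama and Bhattacharya recently proved that the
Csisz\'ar--Narayan partition bound equals the secret key capacity for all
such sources if and only if \(|A|\in\{2,m-2,m-1,m\}\). We give a short
proof of this theorem. We set the key rate equal to the partition bound
and consider a rate vector of largest sum with as few tight constraints as
possible. The tight sets of this vector satisfy one identity, from which
all the positive cases follow in a few lines. The argument needs no linear
programming duality, extreme points, strict supermodularity, or passage to
a limit. For the other values of \(|A|\), we check the known
counterexamples by hand. The only results we assume from information
theory are the Csisz\'ar--Narayan capacity formula and basic properties
of entropy.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let \(X_{[m]}=(X_1,\ldots,X_m)\) be random variables (rvs) with finite
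alphabets and a known joint distribution. Their independent repetitions
form a discrete memoryless multiple source (DMMS), whose \(i\)th component
is seen by terminal \(i\in[m]=\{1,\ldots,m\}\). A set \(A\subseteq[m]\) of
\emph{targets}, with \(|A|\geq2\), wishes to derive a common key from
these observations and a public discussion. The other terminals, the
\emph{helpers}, may join the discussion. The key must be hidden from an
eavesdropper who hears the discussion and knows nothing else about the
observations. The best possible key rate is the \emph{secret key capacity}
\(\CSK(A)\).

For two terminals, the capacity was found by Maurer \cite{maurer} and by
Ahlswede and Csisz\'ar \cite{ac}. Csisz\'ar and Narayan \cite{cn}
determined it for all \(m\) and \(A\) in terms of a linear program (LP).
They also derived the \emph{partition upper bound}, a normalized
divergence minimized over the partitions of \([m]\) that have a target in
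each block; see \eqref{eq:upper}.

Chan \cite{chan} (see also \cite{cz}) proved that this bound is exact when
there are no helpers, and found a source with three targets and three
helpers for which it is not. The case without helpers is now well
understood through the Dilworth truncation of the shifted entropy function
\(S\mapsto H(X_S)-c\), which gives both a simple proof and efficient
algorithms \cite{mmi,milo,ding}.

Pathegama and Bhattacharya \cite{pb} then completed the picture: the bound
is exact for every DMMS precisely when there are two targets or at most
two helpers. Theirs is the only earlier proof of this characterization
that we know. It works with the dual LP, whose variables are fractional
partitions. Assuming first that conditional entropy is strictly
supermodular, they study the support of an extreme optimal solution and
extract a ``regular'' subcollection from it, separately for
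\(|A|=m,m-1,m-2\), and \(2\). A perturbation of the source and a limit
then remove the assumption.

We give a much shorter proof of the full characterization. Let \(\gamma\)
be the partition bound, and impose the constraint
\(\sum_{i\in S}r_i\leq H(X_S)-\gamma\) for every set \(S\) that contains a
target. Among the solutions of largest sum, take one with the fewest tight
constraints. Shifting a little rate between two terminals shows that, for
every target \(a\),
\begin{quote}
\emph{the smallest tight set containing \(a\) is the complement of the
union of the tight sets that omit \(a\).}
\end{quote}
With two targets or at most two helpers, this identity yields a partition
of \([m]\) into tight sets, and adding up over its blocks shows that
\(\gamma\) is achievable. Fractional partitions, extreme points, regular
collections, and the perturbation of the source are all avoided, and the
cases of zero, one, and two helpers are treated together.

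Several ingredients are borrowed. The shifted constraints come from the
work on the case without helpers \cite{mmi,milo,ding}. The uncrossing of
tight sets is classical \cite{edmonds} and appears for this problem in
\cite[Proposition~2]{chan}. The identity above has counterparts for
supports of dual solutions in \cite{chan,pb}; see
Remark~\ref{rem:credit}. Our contribution is the choice of a rate vector
for which the identity holds with no assumption on the source, and the
direct passage from the identity to a partition. The counterexamples are
those of \cite{chan,pb}, and we verify them so that the proof is complete.

\subsection*{Layout of this paper}

Section~\ref{sec:prelims} recalls the capacity formula and rewrites it in
the form we need. Section~\ref{sec:main} states the theorem and reduces
its positive cases to a proposition on submodular functions, which is
proved in Section~\ref{sec:proofs}. Section~\ref{sec:counter} treats the
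negative cases, and Section~\ref{sec:conclusion} closes with two remarks.

\section{Preliminaries}\label{sec:prelims}

Throughout, \(2\leq|A|\leq m\) and logarithms are to base \(2\). For
\(S\subseteq[m]\) and \(r\in\rr^m\), write \(S^c=[m]\setminus S\),
\(X_S=(X_i:i\in S)\), and \(r(S)=\sum_{i\in S}r_i\). Let
\[
    \mS(A)\coloneqq\{S\subseteq[m]:S\cap A\neq\emptyset\}.
\]

\subsection*{Secret key agreement and communication for omniscience}

We use the model of \cite{cn}. After \(n\) repetitions of the source,
terminal \(i\) holds \(X_i^n\). The terminals then broadcast messages in
turn, each a function of the sender's observation and the earlier
messages. Let \(\mathbb F\) be the transcript.

\begin{definition}[Secret key capacity]
A rate \(c\) is \emph{achievable} if there are protocols and keys
\(K=K(X_{[m]}^n)\), with finite ranges \(\mathcal K_n\), such that as
\(n\to\infty\) each target \(i\) recovers \(K\) from \((X_i^n,\mathbb F)\)
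with probability tending to one,
\(\log|\mathcal K_n|-H(K\,|\,\mathbb F)\to0\), and
\(\liminf\frac1n\log|\mathcal K_n|\geq c\). The capacity \(\CSK(A)\) is
the supremum of these rates.
\end{definition}

The rate of \emph{communication for omniscience}, \(\RCO(A)\), is the
infimum of the total communication rates that let every target recover
\(X_{[m]}^n\) with probability tending to one.

\begin{theorem}[Csisz\'ar and Narayan \cite{cn}]\label{thm:cn}
For every finite-alphabet DMMS, \(\CSK(A)=H(X_{[m]})-\RCO(A)\), and
\(\RCO(A)\) is the minimum of \(r([m])\) over all \(r\in\rr^m\) such that
\begin{equation}\label{eq:sw}
    r(B)\geq H(X_B\,|\,X_{B^c})
    \qquad\text{for all }B\subseteq[m]\text{ with }A\nsubseteq B.
\end{equation}
\end{theorem}

No sign condition is needed, since \eqref{eq:sw} with \(B=\{i\}\) gives
\(r_i\geq0\).

\subsection*{The shifted LP and the partition bound}

\begin{lemma}\label{lem:shift}
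The capacity \(\CSK(A)\) is the largest \(c\in\rr\) for which some
\(r\in\rr^m\) satisfies
\begin{equation}\label{eq:shift}
    r([m])=H(X_{[m]})-c
    \qquad\text{and}\qquad
    r(S)\leq H(X_S)-c\quad\text{for all }S\in\mS(A).
\end{equation}
\end{lemma}

\begin{proof}
Given the equation in \eqref{eq:shift}, the inequality for \(S\) is
equivalent, by subtraction, to \eqref{eq:sw} for \(B=S^c\). Also,
\(S\in\mS(A)\) if and only if \(A\nsubseteq S^c\). Now apply
Theorem~\ref{thm:cn}.
\end{proof}

\begin{definition}[Partition bound]
Let \(\Pi(A)\) be the set of partitions of \([m]\) into at least two
blocks, all belonging to \(\mS(A)\). For \(\pi\in\Pi(A)\), put
\[
    I_\pi\coloneqq
    \frac{1}{|\pi|-1}
    D\Bigl(P_{X_{[m]}}\,\Big\|\,\prod_{S\in\pi}P_{X_S}\Bigr)
    =\frac{\sum_{S\in\pi}H(X_S)-H(X_{[m]})}{|\pi|-1}.
\]
The \emph{partition bound} is
\(\gamma\coloneqq\min_{\pi\in\Pi(A)}I_\pi\).
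\end{definition}

Adding the inequalities in \eqref{eq:shift} over the blocks of
\(\pi\in\Pi(A)\) gives \(c\leq I_\pi\). This recovers the bound of
\cite[Example~4]{cn},
\begin{equation}\label{eq:upper}
    \CSK(A)\leq\gamma.
\end{equation}

\subsection*{Submodularity}

A function \(g:2^{[m]}\to\rr\) is \emph{submodular} if
\(g(S\cup T)+g(S\cap T)\leq g(S)+g(T)\) for all \(S,T\subseteq[m]\). We
do not require \(g(\emptyset)=0\). Entropy is submodular, and hence so is
\(S\mapsto H(X_S)-c\) for any constant \(c\).

\begin{definition}[Feasible vectors and tight sets]
Given \(g\), a vector \(r\in\rr^m\) is \emph{feasible} if
\(r(S)\leq g(S)\) for all \(S\in\mS(A)\). A set \(S\) is \emph{tight} for
\(r\) if \(S\in\mS(A)\) and \(r(S)=g(S)\). In particular, every tight set
contains a target.
\end{definition}

\section{Main Results}\label{sec:main}

The theorem we reprove is the following.

\begin{theorem}[{Pathegama and Bhattacharya \cite[Theorem~III.1]{pb}}]
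\label{thm:main}
Let \(A\subseteq[m]\) with \(|A|\geq2\). If \(|A|\in\{2,m-2,m-1,m\}\),
then every finite-alphabet DMMS satisfies
\[
    \CSK(A)=\min_{\pi\in\Pi(A)}\frac{1}{|\pi|-1}
    D\Bigl(P_{X_{[m]}}\,\Big\|\,\prod_{S\in\pi}P_{X_S}\Bigr).
\]
If instead \(3\leq|A|\leq m-3\), then the left side is strictly smaller
than the right side for some finite-alphabet DMMS.
\end{theorem}

The positive cases rest on one combinatorial statement.

\begin{proposition}[Partition into tight sets]\label{prop:tight}
Let \(g:2^{[m]}\to\rr\) be submodular, and suppose that \(|A|=2\) or
\(|A|\geq m-2\). Then there is a feasible vector \(r\) such that \([m]\)
is a disjoint union of one or more sets that are tight for \(r\).
\end{proposition}

\begin{proof}[Proof of the positive cases of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:tight} to \(g(S)=H(X_S)-\gamma\), obtaining a
feasible \(r\) and a partition \(\pi\) of \([m]\) into tight sets. Then
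\[
    r([m])=\sum_{S\in\pi}H(X_S)-|\pi|\gamma\geq H(X_{[m]})-\gamma.
\]
Indeed, the last step is an equality if \(|\pi|=1\). Otherwise
\(\pi\in\Pi(A)\), and it is a rearrangement of \(I_\pi\geq\gamma\).
Feasibility gives \(r([m])\leq H(X_{[m]})-\gamma\) as well, so \(r\)
satisfies \eqref{eq:shift} with \(c=\gamma\). Hence
\(\CSK(A)\geq\gamma\) by Lemma~\ref{lem:shift}, and \eqref{eq:upper}
gives equality.
\end{proof}

\begin{remark}
Subtracting from \(H(X_{[m]})\) gives the omniscience form of the result,
\cite[Theorem~III.4]{pb}: for the same values of \(|A|\),
\[
    \RCO(A)=\max_{\pi\in\Pi(A)}\frac{1}{|\pi|-1}
    \sum_{S\in\pi}H(X_{S^c}\,|\,X_S).
\]
\end{remark}

\section{Proof of the partition into tight sets}\label{sec:proofs}

Let \(g\) be submodular. Any vector with sufficiently negative entries is
feasible, and every feasible vector has \(r([m])\leq g([m])\). The linear
function \(r([m])\) therefore attains its maximum on the polyhedron of
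feasible vectors. \emph{Among the maximizers, fix one, \(r\), with the
fewest tight sets.} Tightness in this section always refers to this
vector.

\subsection{Properties of tight sets}

\begin{lemma}[Uncrossing]\label{lem:uncross}
If two tight sets \(S,T\) have a target in common, then \(S\cup T\) and
\(S\cap T\) are tight.
\end{lemma}

\begin{proof}
Both \(S\cup T\) and \(S\cap T\) belong to \(\mS(A)\), so \(r\leq g\) on
each of them. Neither inequality can be strict, because
\[
    r(S\cup T)+r(S\cap T)=r(S)+r(T)=g(S)+g(T)
    \geq g(S\cup T)+g(S\cap T).\qedhere
\]
\end{proof}

\begin{lemma}[Complement property]\label{lem:complement}
For each \(a\in A\), there is a tight set \(T_a\) containing \(a\) such
that
\begin{equation}\label{eq:identity}
    T_a^c=\bigcup\{S:S\text{ is tight and }a\notin S\}.
\end{equation}
In particular, every terminal lies in a tight set.
\end{lemma}

\begin{proof}
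We claim that for all distinct \(i,j\in[m]\),
\begin{equation}\label{eq:symmetry}
    \text{some tight set contains \(i\) but not \(j\)}
    \iff
    \text{some tight set contains \(j\) but not \(i\)}.
\end{equation}
Suppose, say, that the left side holds and the right side fails. Decrease
\(r_i\) and increase \(r_j\) by the same \(\epsilon>0\), small enough that
all strict constraints stay strict. The sum over a tight set never goes
up, and for at least one tight set it goes down. The new vector is thus
feasible, has the same total, and has fewer tight sets. This contradicts
the choice of \(r\) and proves \eqref{eq:symmetry}.

Some tight set contains \(a\), since otherwise we could increase \(r_a\),
and with it \(r([m])\). Let \(T_a\) be the intersection of all tight sets
containing \(a\). It is tight by Lemma~\ref{lem:uncross}. A terminal \(j\)
lies outside \(T_a\) exactly when some tight set contains \(a\) but not
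\(j\). By \eqref{eq:symmetry}, this happens exactly when some tight set
contains \(j\) but not \(a\), which is \eqref{eq:identity}.
\end{proof}

\subsection{\texorpdfstring{\(|A|=2\)}{|A|=2}}

\begin{proof}[Proof of Proposition~\ref{prop:tight} for \(|A|=2\)]
Let \(A=\{a,b\}\). Every tight set that omits \(a\) contains \(b\). By
\eqref{eq:identity} and Lemma~\ref{lem:uncross}, the set \(T_a^c\) is
therefore empty or tight. Accordingly, \(\{T_a\}\) or \(\{T_a,T_a^c\}\)
is the required partition.
\end{proof}

\subsection{\texorpdfstring{\(|A|\geq m-2\)}{|A| >= m-2}}

\begin{proof}[Proof of Proposition~\ref{prop:tight} for \(|A|\geq m-2\)]
We first cover the helpers by disjoint tight sets. If one tight set
contains all the helpers, choose it. If not, then, as every terminal lies
in a tight set, there are exactly two helpers and no tight set contains
both. Choose a tight set containing each. These two sets share no helper.
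Nor do they share a target, for then their union would be a tight set
containing both helpers, by Lemma~\ref{lem:uncross}.

Any terminal \(a\) that is still uncovered is a target. The sets chosen so
far are tight and omit \(a\), so by \eqref{eq:identity} they are all
disjoint from \(T_a\). Add \(T_a\) to them, and repeat until \([m]\) is
covered.
\end{proof}

\begin{remark}[Relation to earlier arguments]\label{rem:credit}
Minimizing the number of tight constraints is the usual way of picking a
point in the relative interior of the optimal face of an LP. For the
support of a fractional partition, the analogue of \eqref{eq:symmetry}
follows from the balance conditions. It is used in this form in the proof
of \cite[Theorem~1]{chan} and in \cite[Lemma~IV.7]{pb}, and the two-target
argument of \cite{pb} also pairs a smallest set with a largest one. For
\(A=[m]\), Proposition~\ref{prop:tight} is the familiar fact behind
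Dilworth truncation. For \(|A|=2\), it is closely related to the
polymatroid intersection theorem \cite{edmonds} and to Frank's sandwich
theorem \cite{frank}. None of these results is used above.
\end{remark}

\section{Counterexamples for
\texorpdfstring{\(3\leq|A|\leq m-3\)}{3 <= |A| <= m-3}}\label{sec:counter}

The source below is Chan's six-terminal source \cite{chan}, written in
terms of the helpers' bits, with terminals duplicated as in \cite{pb}. The
six constraints we add correspond to Chan's dual solution, and the count
of block entropies follows \cite{pb}. Using Lemma~\ref{lem:shift}, we can
treat all the pairs \((m,|A|)\) at once.

\begin{proposition}\label{prop:counter}
If \(3\leq|A|\leq m-3\), then there is a DMMS with binary components for
which \(\CSK(A)\leq3/4\) and \(\gamma\geq1\).
\end{proposition}

\begin{proof}
Split the targets into nonempty groups \(A_1,A_2,A_3\) and the helpers
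into nonempty groups \(B_1,B_2,B_3\). Let \(Z_1,Z_2,Z_3\) be independent
uniform bits. Whenever \(\{i,j,k\}=\{1,2,3\}\), let each terminal in
\(B_i\) observe \(Z_i\), let each terminal in \(A_i\) observe
\(Z_j\oplus Z_k\), and put \(E_i=A_i\cup B_j\cup B_k\). Then
\[
    H(X_{A_i})=1,\qquad H(X_{E_i})=2,\qquad H(X_{[m]})=3.
\]
The six sets \(A_1,A_2,A_3,E_1,E_2,E_3\) belong to \(\mS(A)\) and cover
every terminal exactly twice. Adding their inequalities in
\eqref{eq:shift}, with \(c=\CSK(A)\), gives
\[
    2(3-c)\leq3(1-c)+3(2-c),
\]
that is, \(c\leq3/4\).

Now let \(\pi\in\Pi(A)\). Each block holds a target's bit, so its entropy
is at least \(1\). The entropy is at least \(2\) if the block also holds a
helper, since \(Z_j\oplus Z_k\) is independent of each single \(Z_\ell\).
It equals \(3\) if the block holds all the helpers. So, whether the
helpers occupy one block or several,
\(\sum_{S\in\pi}H(X_S)\geq|\pi|+2\). This says that \(I_\pi\geq1\).
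\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Conclusion}\label{sec:conclusion}

The positive cases of the Pathegama--Bhattacharya theorem all follow from
the identity \eqref{eq:identity}, which itself holds for any numbers of
targets and helpers. We end with two remarks, neither of which is needed
for the theorem.

First, Proposition~\ref{prop:tight} asks nothing of \(g\) beyond
submodularity. It therefore applies equally to the conditional entropies
and the differential entropies of nondegenerate Gaussian vectors that
arise in the extensions discussed in \cite[Section~VIII]{pb}.

Second, with at most two helpers a suitable vector can be written down by
the greedy rule used without helpers in \cite{milo,ding}, provided the
targets come first. Label the terminals so that \(A=\{1,\ldots,|A|\}\),
and for \(i=1,\ldots,m\) in turn set
\[
    r_i=\min\bigl\{g(S)-r(S\setminus\{i\}):S\in\mS(A),\ \max S=i\bigr\}.
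\]
This vector is feasible, and a set \(S_i\) attaining the \(i\)th minimum
is tight. Discard \(S_{m-1}\) if \(m-1\in S_m\). The remaining sets cover
\([m]\), and each of \(m-1\) and \(m\) lies in just one of them. Two of
these sets that overlap thus share a target. By Lemma~\ref{lem:uncross},
whose proof applies to any feasible vector, we may replace them by their
union. Repeating this gives a partition into tight sets. For
\(g(S)=H(X_S)-\gamma\), the computation in Section~\ref{sec:main} then
shows that \(r\) is an optimal rate vector for omniscience.

\end{document}
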